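\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\epsilon{\varepsilon}
\def\phi{\varphi}
\newcommand{\T}{{\mathsf T}}
\DeclareMathOperator{\negs}{neg}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Recurrence Relations, Bisection, and Fast Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Tygert's theorem on the fast analysis and synthesis of series of functions obeying a three-term recurrence. Let $T$ be the real symmetric tridiagonal $n\times n$ matrix of the recurrence, with eigenvalues at least $\epsilon\|T\|$ apart. We apply its matrix of eigenvectors, and the transpose, with relative error $\epsilon$, using $O(n(\ln n)(\ln(1/\epsilon))^3)$ floating-point operations on numbers of $O(\ln(1/\epsilon))$ bits, precomputation included. When the eigenvalues are closer, the original error bound holds trivially. Given the values of the first function at the nodes, this yields the transforms for weighted orthonormal polynomials and, up to a truncation error, for Bessel functions. The proof uses bisection, Gaussian elimination, and polynomial interpolation. It needs no secular equation, no deflation, no restoration of orthogonality, and no fast multipole method.
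\end{abstract}

\section{Introduction}

The fast Fourier transform evaluates the $n$ sums
\begin{equation}\label{sums}
\alpha_k=\sum_{j=1}^n\beta_j\,f_j(x_k),\qquad k=1,\dots,n,
\end{equation}
in $O(n\ln n)$ operations when the $f_j$ are complex exponentials and the nodes $x_k$ are equispaced. Tygert~\cite{tygert} obtained a comparable cost, at suitable nodes, for functions satisfying
\begin{equation}\label{recurrence}
g(x)\,f_j(x)=c_{j-1}\,f_{j-1}(x)+d_j\,f_j(x)+c_j\,f_{j+1}(x).
\end{equation}
His examples are weighted orthonormal polynomials, with $g(x)=x$, and Bessel functions, with $g(x)=1/x$. Computing $\alpha$ from $\beta$ is called synthesis, and the inverse is called analysis.

Let $T$ be the symmetric tridiagonal matrix with diagonal $d_1,\dots,d_n$ and off-diagonal $c_1,\dots,c_{n-1}$. Let $U$ be an orthogonal matrix of its eigenvectors, and let $\delta$ be the least gap between its eigenvalues. As Golub and Welsch~\cite{gw} observed for polynomials, the sums~(\ref{sums}) amount to a product with $U^\T$ followed by a diagonal scaling. The substance of the theorem in~\cite{tygert} is therefore that $Uv$ and $U^\T v$ can be computed with error $\epsilon\|T\|\|v\|/\delta$ in $O(n(\ln n)(\ln(1/\epsilon))^3)$ floating-point operations. That statement is taken there from Gu and Eisenstat~\cite{ge94,ge95}. We prove it directly, rounding errors included, from two observations:
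\begin{enumerate}
\item If a diagonal block of $T$ has no eigenvalue near an interval, then it can be eliminated from $x-T$ for all $x$ in the interval at once. What remains is a smaller tridiagonal matrix whose entries are very nearly polynomials in $x$ of low degree.
\item The blocks obtained by repeatedly halving $T$ have $O(n\ln n)$ eigenvalues in all. Hence, when the spectrum is bisected, all the intervals of a given length together retain only $O(n\ln n)$ rows.
\end{enumerate}
So we run ordinary bisection and let each interval hand a smaller matrix to its two halves. Every interpolation error is a small perturbation of the original system, so these errors merely add. The eliminations themselves form a sparse factorization of $U^\T$.

The floating-point results of this generality known to us all rest on divide-and-conquer. That route combines Cuppen's splitting~\cite{cuppen}, deflation, a solver for the secular equation, a recomputation that keeps the eigenvectors orthogonal~\cite{ge94,ge95}, and the fast multipole method~\cite{gr}. Sobczyk~\cite{sobczyk} analyzes it completely in exact arithmetic, and~\cite{cr,ox} develop related solvers. The algebraic algorithms of~\cite{dhr,bp} are fast in exact arithmetic, but they do not supply error bounds at the word length considered here.

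The separate ingredients of our proof are known. Bisection by counting signs goes back to Givens~\cite{givens}, and counting eigenvalues through an eliminated subsystem to Wittrick and Williams~\cite{ww}. Nested elimination of subsystems underlies multilevel substructuring~\cite{bl}, and interpolation in the shift for an eliminated subsystem appears in~\cite{hmo}. We choose the starting vector for inverse iteration as Fernando does~\cite{pd}. Our factorization has the shape of a butterfly~\cite{mb,owr}, built by interpolation as in~\cite{cdy}. Butterflies for general eigenvector matrices are usually obtained by compressing the computed matrix, at quadratic cost (see~\cite{bpo}). We have not seen the two observations above combined, or used to prove the theorem.

Section~\ref{prelim} collects textbook facts. Subsections~\ref{shrink}--\ref{apply} contain the main argument. Subsection~\ref{firstrow} fixes the signs of the eigenvectors and computes the diagonal scaling, and Subsection~\ref{transforms} deduces the transforms.

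\section{Preliminaries}\label{prelim}

This section records the standard facts needed in Section~\ref{fast}. Norms are Euclidean or spectral. We write $X_{PQ}$ for the submatrix with rows $P$ and columns $Q$, and $X_P$ for $X_{PP}$. The $j$th entry of a vector $u$ is $u(j)$. The number of negative eigenvalues of a real symmetric $X$ is $\negs X$. Constants in $O(\cdot)$ are absolute. Floating-point arithmetic has unit roundoff $\epsilon_0$ and, as usual, no overflow or underflow.

\subsection{Elimination}

Suppose that $C$ and $S$ partition the indices of a square matrix $M$ and a vector $w$, and that $M_C$ is invertible. \emph{Eliminating $C$} from $M$ and $w$ leaves
\[
A=M_S-M_{SC}M_C^{-1}M_{CS},\qquad b=w_S-M_{SC}M_C^{-1}w_C .
\]
The first lemma lists what elimination preserves.

\begin{lemma}\label{schur}
We have $\det M=\det M_C\,\det A$. If $M$ is invertible, then $A^{-1}=(M^{-1})_S$ and $A^{-1}b=(M^{-1}w)_S$. If $M$ is real symmetric, then $\negs M=\negs M_C+\negs A$. Eliminating a set in two stages has the same result as eliminating it at once.
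\end{lemma}

\begin{proof}
Use the block $LDU$ factorization of $M$, whose diagonal blocks are $M_C$ and $A$, and Sylvester's law of inertia.
\end{proof}

The next lemma summarizes the classical linear-time tridiagonal algorithms.

\begin{lemma}\label{tridiag}
Suppose that $X$ is a real symmetric tridiagonal $m\times m$ matrix with $\|X\|\le\Xi$.

Then $O(m)$ operations yield $\negs$ and $\det$ of all leading principal submatrices of $X$, the diagonal of $X^{-1}$, and the solution of one system $Xy=w$. Up to a relative error $O(m\epsilon_0)$, each result is exact for some $X+\Delta$ with $\|\Delta\|\le m^{O(1)}\epsilon_0\Xi$. Except in the case of the linear system, $\Delta$ is symmetric.
\end{lemma}

\begin{proof}
Compute the pivots $q_j=X_{jj}-X_{j,j-1}^2/q_{j-1}$, replacing any zero pivot by $\epsilon_0\Xi$. Their signs and products give $\negs$ and $\det$. With the pivots $\bar q_j$ computed from the other end,
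\[
1/(X^{-1})_{jj}=X_{jj}-X_{j,j-1}^2/q_{j-1}-X_{j,j+1}^2/\bar q_{j+1}.
\]
The rounding errors in these formulae can be absorbed into the entries of $X$; see~\cite[Section~5.3.4]{demmel} and~\cite{pd}. For the linear system, use Givens rotations~\cite[Chapter~19]{higham}.
\end{proof}

\subsection{Interpolation}

Fix a positive integer $p$. The \emph{sample points} of $I=[a-r,a+r)$ are $z_j=a+r(2j-p-1)/p$ for $j=1,\dots,p$. The \emph{disc} of $I$ is $D_I=\{z\in\mathbb C:|z-a|\le6r\}$. The following lemma shows that interpolation on $I$ is accurate on all of $D_I$.

\begin{lemma}\label{interp}
Suppose that $\phi$ is a scalar, vector, or matrix function, analytic and of norm at most $\Xi$ for $|z-a|\le10r$. Suppose that $P$ is a polynomial of degree less than $p$ with $\|P(z_j)-\phi(z_j)\|\le\tau$ for all $j$.

Then $\|P-\phi\|\le3\,(7/9)^p\,\Xi+20^p\,\tau$ on $D_I$.
\end{lemma}

\begin{proof}
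By Hermite's formula, the error of exact interpolation at $z\in D_I$ is
\[
\frac1{2\pi i}\oint_{|\zeta-a|=10r}\;\prod_{j=1}^p\frac{z-z_j}{\zeta-z_j}\;\frac{\phi(\zeta)}{\zeta-z}\,d\zeta .
\]
Here $|z-z_j|\le7r$, $|\zeta-z_j|\ge9r$, and $|\zeta-z|\ge4r$. On $D_I$, the $j$th Lagrange basis polynomial is at most $(7p/2)^{p-1}/((j-1)!\,(p-j)!)$ in modulus. These bounds sum to $(7p)^{p-1}/(p-1)!\le(7e)^p\le20^p$.
\end{proof}

We store polynomials by their values at the sample points. Evaluating one by Lagrange's formula takes $O(p)$ operations.

\subsection{Orthonormal polynomials and Bessel functions}\label{families}

In both families the $c_j$ are positive. The first entry of an eigenvector of $T$ then determines the others, so the eigenvalues $\lambda_1>\dots>\lambda_n$ are simple. We take the unit eigenvectors $u_k$, the columns of $U$, with $u_k(1)>0$. Write $f(x)=(f_1(x),\dots,f_n(x))^\T$.

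Let $P_0,\dots,P_n$ be orthonormal polynomials for a weight $\omega$, with positive leading coefficients. The functions $f_j=\sqrt\omega\,P_{j-1}$ satisfy~(\ref{recurrence}) with $g(x)=x$ and $f_0=0$, and $P_n$ has $n$ distinct real zeros $x_k$~\cite[Theorems~3.2.1 and~3.3.1]{szego}. By the recurrence, $(P_0(x_k),\dots,P_{n-1}(x_k))^\T$ is an eigenvector of $T$. Thus $x_k=\lambda_k$ and
\begin{equation}\label{scaling}
f(x_k)=R_k\,u_k,\qquad R_k=f_1(x_k)/u_k(1).
\end{equation}
The Christoffel numbers are $u_k(1)^2\int\omega$; see~\cite{gw}.

For $\nu\ge0$, let $f_j(x)=2^\nu\Gamma(\nu+1)\sqrt{\nu+j}\;x^{-\nu}J_{\nu+j}(x)$. The identity $J_{\mu-1}+J_{\mu+1}=(2\mu/x)J_\mu$~\cite[Section~3.2]{watson} gives~(\ref{recurrence}) with $g(x)=1/x$, $d_j=0$, and $c_j=\frac12((\nu+j)(\nu+j+1))^{-1/2}$. For $j=1$, the first term on the right is replaced by a multiple of $J_\nu(x)$. At a positive zero $x$ of $J_\nu$ we therefore have
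\begin{equation}\label{residual}
(1/x-T)\,f(x)=c_n\,f_{n+1}(x)\,e_n,
\end{equation}
and $f_1(x)\ne0$. The next lemma is the approximate form of~(\ref{scaling}).

\begin{lemma}\label{bessel}
Suppose that $x$ is a positive zero of $J_\nu$, that $\lambda_k$ is an eigenvalue nearest to $1/x$, and that $\delta_k$ is the distance from $\lambda_k$ to the other eigenvalues. Let $\rho=c_n|f_{n+1}(x)|$.

Then
\[
\Bigl|\frac1x-\lambda_k\Bigr|\le\frac{\rho}{\|f(x)\|},\qquad
\Bigl\|f(x)-\frac{f_1(x)}{u_k(1)}\,u_k\Bigr\|\le\frac{2\rho}{\delta_k\,u_k(1)} .
\]
\end{lemma}

\begin{proof}
Expand~(\ref{residual}) in eigenvectors. This gives the first bound. The other eigenvalues are at least $\delta_k/2$ from $1/x$, so the part $y$ of $f(x)$ orthogonal to $u_k$ has norm at most $2\rho/\delta_k$. The vector to be bounded equals $y-y(1)u_k/u_k(1)$. Its norm is at most $\|y\|/u_k(1)$, because $y(1)^2\le(1-u_k(1)^2)\|y\|^2$.
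\end{proof}

\section{Fast algorithms}\label{fast}

This section proves the following theorem and then applies it to the two families.

\begin{theorem}\label{main}
Suppose that $n\ge10$, $0<\epsilon\le1/10$, and $L=\ln(n/\epsilon)$. Suppose that $T\ne0$ is a real symmetric tridiagonal $n\times n$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $\delta=\min_k(\lambda_k-\lambda_{k+1})$.

Then a deterministic algorithm does the following, using $O(n(\ln n)L^3)$ operations and words of memory on floating-point numbers of $O(L)$ bits.
\begin{enumerate}
\item It computes every eigenvalue to within $\epsilon\|T\|$.
\item If $\delta\ge\epsilon\|T\|$, it computes $Uv$ and $U^\T v$ to within $\epsilon\|v\|$ for a given $v$. Here $U$ is an orthogonal matrix of eigenvectors that does not depend on $v$.
\item If, in addition, the off-diagonal entries of $T$ are positive, then the first row of this $U$ is positive, and the algorithm computes each entry of that row with relative error at most $\epsilon$.
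\end{enumerate}
\end{theorem}

The theorem contains the statement on which~\cite{tygert} rests, in its original form.

\begin{corollary}\label{original}
Suppose that $n$, $\epsilon$, and $T$ are as above and $\delta>0$.

Then $Uv$ and $U^\T v$ can be computed to within $\epsilon\|T\|\|v\|/\delta$ using $O(n(\ln n)(\ln(1/\epsilon))^3)$ words of memory and floating-point operations of precision $\epsilon$.
\end{corollary}

\begin{proof}
The zero vector is accurate enough when $\delta\le\epsilon\|T\|$. Since $\delta\le2\|T\|/(n-1)$, we may therefore assume that $\epsilon<2/(n-1)$. Then $L\le3\ln(1/\epsilon)$. So a number of $O(L)$ bits occupies $O(1)$ words, and an operation on such numbers costs $O(1)$ operations on words. Item~1, with $\epsilon/100$, certifies either $\delta\le\epsilon\|T\|$ or $\delta\ge\epsilon\|T\|/2$. In the latter case apply item~2 with $\epsilon/2$.
\end{proof}

\begin{remark}
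For eigenvalues alone, item~1 has $L$ where~\cite{tygert} has $\ln(1/\epsilon)$. However, the error bounds there are declared to omit a small power $n^\theta$. A bound $n^\theta\epsilon\|T\|$ says nothing unless $\epsilon<n^{-\theta}$, and then $L\le(1+1/\theta)\ln(1/\epsilon)$.
\end{remark}

\subsection{Bisection with shrinking matrices}\label{shrink}

Using the largest absolute row sum, scale $T$ so that $1/12\le\|T\|\le1/2$. Let $\eta$ be the largest power of $2$ below $\epsilon/(K_0n)$. The absolute constant $K_0$ is large enough that a factor of $\eta$ absorbs any constant below. Let $p$ be the least power of $2$ with $(7/9)^p\le\eta^{17}$. Thus $p=O(L)$ and $20^p\le\eta^{-O(1)}$.

We call a quantity \emph{moderate} if it is at most $\eta^{-O(1)}$, with an exponent independent of $\epsilon_0$. We call it \emph{negligible} if it is at most $\epsilon_0$ times a moderate quantity. We take $\epsilon_0=\eta^{K_1}$, with the constant $K_1$ chosen last so that all negligible quantities below are less than $\eta^{20}$. This requires $O(L)$ bits. A square root, logarithm, or exponential then costs $O(L)$ operations.

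The set $\{1,\dots,n\}$ is a \emph{block}. Removing the middle index of a block (the lower one, if there are two) leaves at most two runs of indices, and these are blocks too. Each index $s$ is the middle of exactly one block $B_s$, and every block containing $s$ contains $B_s$. No index lies in more than $1+\log_2n$ blocks.

The \emph{neighbors} of a run of indices are the integers just before and just after it. A neighbor of a block is $0$, $n+1$, or the middle of a larger block containing it. Suppose that $C$ is a union of blocks, with complement $S$. It follows that the neighbors of $B_s$ lie in $S\cup\{0,n+1\}$ whenever $s\in S$ or $B_s$ is a maximal block in $C$. In particular, $T_C$ is the direct sum of the $T_B$ over the maximal blocks $B\subseteq C$.

Let $I=[a-r,a+r)$ be obtained from $[-1,1)$ by $\ell$ bisections, where $r=2^{-\ell}\ge\eta$. A \emph{condensation} for $I$ consists of a set $S$, whose complement $C$ is a union of blocks, and a symmetric tridiagonal matrix $A(z)$ indexed by $S$. The entries of $A$ are real polynomials of degree less than $p$. We require three properties.
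\begin{enumerate}
\item[(a)] For every $s\in S$, the matrix $T_{B_s}$ has an eigenvalue within $12r$ of $a$.
\item[(b)] The matrix $T_C$ has no eigenvalue at distance less than $10.5r$ from $a$.
\item[(c)] On $D_I$, the matrix $A(z)$ is exactly the result of eliminating $C$ from
\[
M(z)=z-T+E(z).
\]
Here $E$ is analytic, symmetric, and real for real $z$, with $\|E\|\le(\ell+1)\eta^{15}$. Moreover, $E_{ij}=0$ whenever an element of $S$ lies strictly between $i$ and $j$.
\end{enumerate}
Only $S$ and $A$ are stored. On $D_I$ we have $\|E\|\le\eta^{14}$, and hence $\|M_C^{-1}\|\le4/r$ and $\|A\|=O(1/r)$. For $[-1,1)$ we take $S=\{1,\dots,n\}$ and $A(z)=z-T$, with the negligible rounding errors in the stored values forming $E$.

Suppose that $H$ is a run of indices with neighbors in $S\cup\{0,n+1\}$. By~(c), $M$ has no entries joining $H$ to $C\setminus H$. So eliminating $H\cap C$ from $M_H$ leaves $A_{H\cap S}$, and for real $x\in D_I$,
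\begin{equation}\label{local}
\negs M(x)_H=\negs M(x)_{H\cap C}+\negs A(x)_{H\cap S}.
\end{equation}
The first term on the right does not depend on $x$, because $M(x)_{H\cap C}$ is a direct summand of the invertible matrix $M(x)_C$.

The following lemma is the step that the algorithm repeats.

\begin{lemma}\label{step}
Suppose that $(S,A)$ is a condensation for $I$, with $S$ nonempty, and that $I'=[a-r,a+r)$ is a half of $I$, with $r\ge\eta$.

Then a condensation $(S',A')$ for $I'$, with $S'\subseteq S$, can be computed in $O(|S|p^2)$ operations.
\end{lemma}

\begin{proof}
The disc $D_I$ contains the disc $|z-a|\le11r$. Evaluate $A$ at $x_\pm=a\pm11r$ and at the $p$ sample points of $I'$, at a cost of $O(|S|p^2)$.

\emph{Choosing what to eliminate.} For each $s\in S$, with $B=B_s$, compute
\[
\negs A(x_-)_{B\cap S}-\negs A(x_+)_{B\cap S},
\]
and say that $B$ \emph{passes} if the result is zero. These tests cost $O(|S|\ln n)$ in all. By~(\ref{local}) and Lemma~\ref{tridiag}, the computed result equals
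\[
\negs(x_--T_B+E_-)-\negs(x_+-T_B+E_+)
\]
for some real symmetric $E_\pm$ of norm at most $\eta^{13}$. By Weyl's inequality, a block that passes has no eigenvalue within $10.5r$ of $a$, and a block that fails has one within $12r$. Let $C'$ be the union of $C$ and the blocks that pass, and let $S'$ be its complement. Then~(a) holds. So does~(b), since every maximal block in $C'$ either passed or is a maximal block in $C$.

\emph{Eliminating it.} Let $Q=S\setminus S'$. For $|z-a|\le10r$, property~(b) for $I'$ gives $\|(z-T_{C'})^{-1}\|\le2/r$. Hence $\|M_{C'}^{-1}\|\le4/r$, and so $\|A_Q^{-1}\|\le4/r$ by Lemma~\ref{schur}. On this disc put
\[
Y=A_Q^{-1}A_{QS'},\qquad A^*=A_{S'}-A_{S'Q}\,Y .
\]
The matrix $A^*$ is tridiagonal. It is also the result of eliminating $C'$ from $M$, so it is analytic with norm $O(1/r)$. Each row of $Y$ has at most two nonzero entries. At a sample point, $Y$ is found by two tridiagonal solves for each run of $Q$ within $S$. This takes $O(|S|)$ operations and has negligible error.

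Let $A'$ interpolate the computed values of $A^*$. By Lemma~\ref{interp}, $\|A'-A^*\|\le\eta^{15}$ on $D_{I'}$. Define $M'$ by adding $A'-A^*$ to the submatrix $M_{S'}$ of $M$. Eliminating $C'$ from $M'$ then leaves exactly $A'$. The added entries lie on the diagonal or join consecutive elements of $S'$, so~(c) holds.
\end{proof}

Starting from $[-1,1)$, we bisect every interval until its set $S$ is empty or its radius is $\eta$. There are $m=\log_2(1/\eta)=O(L)$ levels. An eigenvalue of a block is within $12r$ of the centers of at most $13$ intervals of radius $r$. By~(a), the intervals of any one level therefore satisfy
\begin{equation}\label{count}
\sum_I|S_I|\le13\sum_{s=1}^n|B_s|\le13\,n\,(1+\log_2n).
\end{equation}
The total cost is thus $O(m\,n(\ln n)\,p^2)=O(n(\ln n)L^3)$.

\subsection{Eigenvalues}\label{values}

For $t\in S\cup\{n+1\}$, let $H_t=\{1,\dots,t-1\}$. With each condensation we store the integers $\kappa_t=\negs M(x)_{H_t\cap C}$, which do not depend on the real point $x\in D_I$. They are initially zero. In the notation of Lemma~\ref{step}, $M'_{C'}=M_{C'}$, so
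\[
\kappa_t'=\kappa_t+\negs A(a)_{H_t\cap Q}.
\]
One pass over $A(a)_Q$ gives all these increments. They are computed exactly, because $A(a)_{H_t\cap Q}$ is a direct summand of $A(a)_Q$, whose inverse is moderate.

Now~(\ref{local}), with $H=H_{n+1}$, gives a computed count $N(x)$ in $O((|S|+1)p)$ operations, for any real $x\in D_I$. It equals $\negs(x-T+\tilde E)$ for some symmetric $\tilde E$ of norm at most $\eta^{13}$. Consequently,
\begin{equation}\label{sturm}
N(x)\ge k\ \Longrightarrow\ \lambda_k\ge x-\eta^{13},\qquad
N(x)<k\ \Longrightarrow\ \lambda_k\le x+\eta^{13}.
\end{equation}

The intervals that were not bisected partition $[-1,1)$. Compute $N$ at their left endpoints, and put $N(1)=0$; note that $N(-1)=n$. For each $k$, binary search finds one of these intervals, $I_k$, with $N\ge k$ at its left endpoint and $N<k$ at its right endpoint. By~(\ref{sturm}), $\lambda_k$ is within $2r$ of its center, where $r$ is its radius. By~(b), its set $S$ is not empty, so $r=\eta$. This proves item~1 of Theorem~\ref{main}.

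\subsection{Applying the matrix of eigenvectors and its transpose}\label{apply}

From now on $\delta\ge\epsilon\|T\|\ge100\eta$, so the intervals $I_k$ are distinct. We factor $U^\T$ by carrying a right-hand side through the eliminations and finishing with one step of inverse iteration.

\medskip\noindent\emph{Carrying a right-hand side.}
Give each interval a vector $b(z)$ of polynomials of degree less than $p$, indexed by $S$. For $[-1,1)$, take $b=v$. In the step of Lemma~\ref{step}, let $b'$ interpolate
\[
b^*=b_{S'}-Y^\T b_Q
\]
at the sample points of $I'$. For the moment these operations on $b$ are exact. Let $W_0$ map $v$ to its $p$ copies. Let $W_\ell$ be the matrix taking the sample values of all the vectors $b$ at level $\ell-1$ to those at level $\ell$. By~(\ref{count}), $W_\ell$ has $O(n(\ln n)p^2)$ nonzero entries. Each is a value of a Lagrange basis polynomial, possibly multiplied by an entry of $-Y$.

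Say that $b$ \emph{represents} an analytic function $w$ on $D_I$ if eliminating $C$ from $M$ and $w$ leaves $b$. If so, eliminating $C'$ leaves $b^*$, and $\|b^*\|=O(1/r)\sup_{D_I}\|w\|$ for $|z-a|\le10r$. Define $w'$ by adding $b'-b^*$ to $w_{S'}$. Then $b'$ represents $w'$, and Lemma~\ref{interp} gives
\begin{equation}\label{rhs}
\sup_{D_{I'}}\|w'-w\|\le\eta^{15}\sup_{D_I}\|w\|.
\end{equation}
Hence every $b$ represents a function within $\eta^{14}\|v\|$ of the constant $v$.

\medskip\noindent\emph{Inverse iteration.}
Fix $k$. Write $\lambda=\lambda_k$, let $u$ be a unit eigenvector for $\lambda$, and use the condensation for $I_k$. We have $(\lambda-T_C)u_C=T_{CS}u_S$, and $\lambda$ is at least $8\eta$ from the spectrum of $T_C$. So $\|u_C\|\le\|u_S\|/(16\eta)$, which gives $\|u_S\|\ge\eta$ and
\begin{equation}\label{visible}
\max_{t\in S}u(t)^2\ge\eta^2/n\ge\eta^3 .
\end{equation}

Let $h=\eta^6$. Using~(\ref{sturm}) with this same condensation, $O(L)$ further bisection steps find $\lambda$ to within $h^2$. Adding $h$ gives a point $x\in D_{I_k}$ with $|x-\lambda-h|\le h^2$. The matrix $h(x-T)^{-1}$ has one eigenvalue within $2h$ of $1$, and the others are at most $h/(99\eta)$ in modulus. Perturbing $x-T$ by at most $\eta^{13}$ changes this matrix by $O(\eta^{13}/h)$. Therefore
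\begin{equation}\label{projector}
\|hM(x)^{-1}-uu^\T\|\le\eta^5,
\end{equation}
and the same holds after any negligible perturbation of $M(x)$.

Compute the diagonal of $hA(x)^{-1}$. By Lemmas~\ref{schur} and~\ref{tridiag}, its entries are within $2\eta^5$ of the numbers $u(t)^2$, $t\in S$. Let $s$ be the index of the largest entry, and let $\gamma$ be the square root of that entry. By~(\ref{visible}),
\begin{equation}\label{gamma}
u(s)^2\ge\eta^3/2,\qquad\gamma=|u(s)|\,(1+O(\eta^2)).
\end{equation}
Let $\sigma=\pm1$ be $-1$ raised to the value of $\negs M(x)_{H_s}$ computed from~(\ref{local}). We choose the sign of $u$ so that $\sigma u(s)>0$, and this defines the $k$th column of $U$. (The particular choice of $\sigma$ matters only for item~3.) Lemma~\ref{schur}, (\ref{rhs}), (\ref{projector}), and~(\ref{gamma}) now give
\begin{equation}\label{output}
\frac{\sigma h}{\gamma}\,e_s^\T A(x)^{-1}b(x)
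=\frac{\sigma}{\gamma}\Bigl(u(s)\,u^\T v+O(\eta^5)\|v\|\Bigr)
=u^\T v+O(\eta^2)\|v\| .
\end{equation}

Let $W_{m+1}$ map the sample values at level $m$ to the $n$ numbers on the left of~(\ref{output}). Its $k$th row requires one tridiagonal solve. The work for each $k$ is $O(|S|pL)$, so by~(\ref{count}) the total is within the stated bound. We have shown that
\begin{equation}\label{factor}
\|W_{m+1}W_m\cdots W_0-U^\T\|=O(\sqrt n\,\eta^2)\le\eta .
\end{equation}
Applying these factors gives $U^\T v$, and applying their transposes in the opposite order gives $Uv$. Either takes $O(n(\ln n)L^3)$ operations.

\medskip\noindent\emph{Rounding errors in the products.}
Every product $W_j\cdots W_i$ of consecutive factors has moderate norm. To see this, note first that $W_0$ and $W_{m+1}$ do. Next, arbitrary sample values of norm at most $1$ define a polynomial $b$ of norm at most $20^p$ on $D_I$. This $b$ represents its own extension by zero. By~(\ref{rhs}), all vectors descended from it represent functions of norm at most $2\cdot20^p$, and so have norm $O(20^p/\eta)$. The number of sample values is moderate, and the claim follows.

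Let $\Xi\ge1$ be a moderate bound for these norms. The entries of each factor are computed with negligible error. So a floating-point multiplication by a factor, or by its transpose, is exact for a matrix perturbed by at most some negligible $\tau$. Expanding the perturbed product shows that it changes by at most $\Xi((1+\Xi\tau)^{m+2}-1)$, which is negligible. With~(\ref{factor}), this proves item~2.

\subsection{Signs and first entries of the eigenvectors}\label{firstrow}

Suppose now that the off-diagonal entries $c_j$ are positive. The entry $u(1)$ may be exponentially small, as it is for Hermite polynomials, so we obtain it from $u(s)$. Keep the notation above and put $H=H_s$. The first $s-1$ rows of $Tu=\lambda u$ give, by induction,
\begin{equation}\label{first}
u(1)\,\det(\lambda-T_H)=c_1\cdots c_{s-1}\,u(s).
\end{equation}
The following lemma shows that this determinant is insensitive to our errors.

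\begin{lemma}\label{separation}
Every eigenvalue $\mu$ of $T_H$ satisfies $|\lambda-\mu|\ge\delta\,u(s)^2/2$.
\end{lemma}

\begin{proof}
Extend a unit eigenvector of $T_H$ by zero to a vector $y$. Then $(T-\mu)y=\theta e_s$ for some scalar $\theta$. Taking the inner product with $u$ gives $|\theta\,u(s)|\le|\lambda-\mu|$. Hence $\|(T-\lambda)y\|\le2|\lambda-\mu|/|u(s)|$. On the other hand, $y(s)=0$ implies $(u^\T y)^2\le1-u(s)^2$, so $\|(T-\lambda)y\|\ge\delta\,|u(s)|$.
\end{proof}

By~(\ref{gamma}), the lemma gives $\|(\lambda-T_H)^{-1}\|\le\eta^{-4}$. The matrix $M(x)_H$ differs from $\lambda-T_H$ by $O(\eta^6)$, even after negligible perturbations. So the two matrices have the same inertia, and the ratio of their determinants is $1+O(n\eta^2)$. In particular, $\sigma$ is the sign of $\det(\lambda-T_H)$, and~(\ref{first}) shows that $u(1)>0$.

It remains to compute $|\det M(x)_H|$. Alongside $\kappa_t$, for $t\in S$, store a polynomial $\Lambda_t$ of degree less than $p$ that approximates $\ln|\det M(x)_{H_t\cap C}|$ for real $x\in D_I$. It is initially zero. In the step of Lemma~\ref{step}, the exact quantity increases by
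\[
\phi(x)=\ln|\det A(x)_{H_t\cap Q}|,
\]
so we let $\Lambda_t'$ interpolate $\Lambda_t+\phi$. One pass over $A_Q$ at each sample point gives the values of $\phi$ for all $t$, with negligible error. The step still costs $O(|S|p^2)$.

The function $\phi$ extends analytically to $|z-a|\le10r$, with derivative $\tr(X^{-1}\,dX/dz)$, where $X=A_{H_t\cap Q}$. On that disc $\|X^{-1}\|\le4/r$, and Cauchy's estimate gives $\|dX/dz\|=O(r^{-2})$. Thus $\phi$ differs from a constant by $O(nr^{-2})=O(\eta^{-3})$. Interpolation reproduces constants and $\Lambda_t$, so by Lemma~\ref{interp} each level adds an error of $O(\eta^{14})$. The total error in $\Lambda_s$ is at most $\eta^{12}$. Combining Lemma~\ref{schur}, (\ref{gamma}), and~(\ref{first}), we obtain
\[
u(1)=\frac{\gamma\,c_1\cdots c_{s-1}}{e^{\Lambda_s(x)}\,|\det A(x)_{H\cap S}|}\,\bigl(1+O(n\eta^2)\bigr),
\]
where the determinant may be the computed one. The products $c_1\cdots c_{s-1}$ are tabulated once. This proves item~3 and completes the proof of Theorem~\ref{main}.

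\subsection{Analysis and synthesis}\label{transforms}

We return to the two families of Subsection~\ref{families}. As in~\cite{tygert}, the recurrence coefficients and the values of $f_1$ at the nodes are part of the data.

\begin{theorem}\label{final}
Suppose that $n\ge10$, $0<\epsilon\le1/10$, and $\delta\ge\epsilon\|T\|$. Suppose that the data are given to $O(\ln(1/\epsilon))$ bits, with a sufficiently large constant.

Then $O(n(\ln n)(\ln(1/\epsilon))^3)$ operations and words of memory suffice for each of the following tasks.
\begin{enumerate}
\item For orthonormal polynomials, computing the nodes to within $\epsilon\|T\|$ and, given $\int\omega$, the Christoffel numbers with relative error at most $\epsilon$.
\item For orthonormal polynomials, computing each $\alpha_k$ in~(\ref{sums}) from $\beta$ to within $\epsilon\|f(x_k)\|\|\beta\|$ and, if $\omega$ is positive at the nodes, computing $\beta$ from $\alpha$ to within $\epsilon\|\beta\|$.
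\item For Bessel functions, at up to $n$ positive zeros $x$ of $J_\nu$, with $k$, $\rho$, and $\delta_k$ as in Lemma~\ref{bessel}, computing $1/x$ to within $\epsilon\|T\|+\rho/\|f(x)\|$ and $\sum_j\beta_jf_j(x)$ to within
\[
\bigl(\epsilon\,|f_1(x)|+2\rho/\delta_k\bigr)\,\|\beta\|/u_k(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The assumption on $\delta$ gives $L\le3\ln(1/\epsilon)$, as in Corollary~\ref{original}. Apply Theorem~\ref{main} with $\epsilon/10$. Negligible errors in the entries of $T$ become part of the initial $E$. We obtain the $\lambda_k$ and the $u_k(1)$, and item~1 follows. By~(\ref{scaling}), with $R=\operatorname{diag}(R_1,\dots,R_n)$,
\[
\alpha=R\,U^\T\beta,\qquad\beta=U\,R^{-1}\alpha .
\]
Each $R_k=\|f(x_k)\|$ is known with relative error less than $\epsilon/5$, which gives item~2. For item~3, output the computed values of $\lambda_k$ and $f_1(x)\,(U^\T\beta)(k)/u_k(1)$, and use Lemma~\ref{bessel}.
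\end{proof}

The assumption on $\delta$ excludes only the range in which the error bound $\epsilon\|T\|\|v\|/\delta$ of~\cite{tygert} exceeds $\|v\|$. The terms involving $\rho$ are the truncation errors that also occur there.

\begin{remark}
Once $x$, $s$, $\gamma$, and $\sigma$ are known for each $k$, any single eigenvector costs $O(n)$ operations. Indeed, the argument for~(\ref{projector}) shows that $\sigma h\gamma^{-1}(x-T)^{-1}e_s$ is within $O(\eta^2)$ of $u$.
\end{remark}

\begin{remark}
We chose the constants to shorten the proof, and we make no claim about practical speed. Divide-and-conquer runs directly in machine precision, whereas we use a constant multiple of that many digits. A side remark in~\cite{tygert} also saves a factor of $\ln(1/\epsilon)$ on repeated products after precomputation. We have not proved that refinement: our bound for each further product is the one in Theorem~\ref{main}.
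\end{remark}

\end{document}
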